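\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem 1}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\loss}{\mathcal{L}}
\DeclareMathOperator{\opt}{opt}

\title{On the Universal Euclidean Kernel:\\ A Closed Form and a Proof without Association Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kothari and Livni that one efficiently computable kernel expresses every large margin classifier of every Euclidean kernel over $\{0,1\}^n$.

Our kernel equals $1/(1+\frac12\|x-x'\|^2)$ when $x$ and $x'$ have the same Hamming weight, and $0$ otherwise. The proof uses a matrix square root and elementary counting, and it computes no eigenvalues. The kernel needs no preprocessing, and norms grow by a factor of at most $n/2+1$, compared with $n^{3/2}$ in the original statement.
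\end{abstract}

\section{Introduction}

A kernel method succeeds when the target is close to a linear function of small norm in the feature space. Whether this holds depends on the kernel, so one would like to compete with the best kernel in a large family.

Kothari and Livni \cite{KL} showed how to do so over the hypercube for the \emph{Euclidean} kernels, which see only the norms and the scalar product of their arguments. Polynomial and Gaussian kernels are examples. Their main theorem provides a single \emph{universal} Euclidean kernel that represents every classifier from this family while increasing its norm by a factor of at most $n^{3/2}$. After $O(n^4)$ preprocessing, the kernel can be evaluated in linear time. Hence the whole family is efficiently learnable.

Their proof classifies Euclidean kernels. It reduces the problem to one layer of the hypercube and imports the eigenspaces and eigenvalues of the Johnson scheme. It then describes the kernels on that layer as a polytope, finds the vertices by solving linear systems, and averages them.

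In this work we show that none of these steps is needed. We write down one embedding of the whole hypercube and read off its kernel as a probability. Given a classifier in any Euclidean kernel space, we then write down the vector that represents it.

\subsection{Related Work}

The closest work is \cite{KL}, whose setting and theorem we follow. We know of no other published proof of that theorem.

Our starting point is borrowed from quantum information. Christandl, K\"onig, Mitchison and Renner \cite[Lemma II.5]{CKMR} construct symmetric purifications from the fact that the square root of a permutation-invariant matrix is again invariant. This step underlies the post-selection technique of Christandl, K\"onig and Renner \cite{CKR}, which dominates every permutation-invariant state by a polynomial multiple of one fixed state. Post-selection is a close analogue of kernel universality, and its proof uses Schur's lemma and integration over the unitary group. We use only the observation about square roots, and we reprove it.

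Other familiar ideas also appear. Kernels arise as collision probabilities in similarity hashing \cite{Charikar} and in random binning \cite{RR}. The marker in the proof of Lemma~\ref{lem:kernel} is a discrete form of Bayes's billiard argument. Within a layer, our kernel is a standard rational quadratic kernel \cite{RW}.

\section{Problem Setup and Notations}

Let $\X_n=\{0,1\}^n$. We identify each point with its support in $[n]$, so that $\|x\|^2=|x|$ and $\langle x,x'\rangle=|x\cap x'|$. We write $N_x=\binom{n}{|x|}$ for the size of the layer containing $x$.

An \emph{RKHS} is a real Hilbert space $H$ with an embedding $\phi:\X_n\to H$. Its kernel is $k(x,x')=\langle\phi(x),\phi(x')\rangle$. We write $H(B)$ for the set of functions $x\mapsto\langle w,\phi(x)\rangle$ with $\|w\|\le B$.

\begin{definition}[Euclidean Kernels and the Class $\J_n(B)$, \cite{KL}]
An RKHS and its kernel $k$ are \emph{Euclidean} if $k(x,x')$ is a function of $\|x\|$, $\|x'\|$ and $\langle x,x'\rangle$, and $k(x,x)\le1$ for all $x$. The class $\J_n(B)$ is the union of the sets $H(B)$ over all Euclidean RKHS.
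\end{definition}

The loss $\ell(t,y)$ is convex and $L$-Lipschitz in $t$, and we have access to its subgradients. For a distribution $\D$ on labeled examples, put $\loss_\D(f)=\mathbb{E}_{(x,y)\sim\D}\,\ell(f(x),y)$ and $\opt(\mathcal F)=\inf_{f\in\mathcal F}\loss_\D(f)$. An algorithm \emph{learns} $\mathcal F$ if, from i.i.d.\ examples of any $\D$, it finds with probability at least $2/3$ a function $h$ with $\loss_\D(h)\le\opt(\mathcal F)+\epsilon$. Running times count arithmetic operations and subgradient calls.

\section{Main Results}

The following is Theorem 1 of \cite{KL} with an explicit kernel and sharper bounds. It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
For every $n\ge1$, the function
\[
u(x,x')=\begin{cases}\dfrac{1}{1+|x\setminus x'|}&\text{if }|x|=|x'|,\\[2ex] 0&\text{otherwise}\end{cases}
\]
is the kernel of a Euclidean RKHS $U_n$, and for every $B\ge0$,
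\[
\J_n(B)\subseteq U_n\big((n/2+1)B\big).
\]
The kernel can be evaluated in time $O(n)$ without preprocessing. For any convex $L$-Lipschitz loss, $\J_n(B)$ is learnable from $m=O(L^2n^2B^2/\epsilon^2)$ examples in time $O(nm^2)$.
\end{theorem}

\subsection{Corollaries and Improvements}

\paragraph{The norm bound.}
Since $n/2+1\le n^{3/2}$ for $n\ge2$, we obtain the inclusion $\J_n(B)\subseteq U_n(n^{3/2}B)$ stated in \cite{KL}. For every $n\ge1$ our factor is also below $(n+1)\sqrt n$, which is the factor their proof delivers.\footnote{For $n=1$ no Euclidean RKHS $(U,\psi)$ attains the literal factor $n^{3/2}=1$. Both $(1,1)$ and $(1,-1)$ belong to $\J_1(1)$, and representing them with norm at most $1$ would require unit vectors with $\psi(0)=\psi(1)$ and $\psi(0)=-\psi(1)$.}
The overview in \cite{KL} indicates a loss of only $\sqrt n$ within each layer, which would also lead to an overall factor of order $n$. We therefore regard the proof and the closed form as our main contribution.

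\paragraph{The sample complexity.}
The bound printed in \cite{KL} is $O(Ln^3B^2/\epsilon^2)$. Ours implies it whenever $L=O(n)$, and saves a factor of $n$ for fixed $L$. For unrestricted $L$ the printed $L$ has to be read as $L^2$. Indeed, replacing $\ell(t,y)$ by $\ell(ct,y)$ and $B$ by $B/c$ gives an equivalent learning problem, yet divides $LB^2$ by an arbitrary $c>0$.

\section{Technical Overview}

\paragraph{Square roots in place of eigenvalues.}
Positive semidefiniteness is the condition that makes Euclidean kernels hard to describe. We avoid it by using the rows of a square root of the kernel matrix as feature vectors. The features are then indexed by points $z\in\X_n$. By symmetry, feature $z$ depends on the input $x$ only through $|x\cap z|$ and $|x\setminus z|$. These two numbers partition the hypercube into \emph{cells}, and the partition does not depend on the kernel.

\paragraph{One coordinate for each cell.}
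The universal space has one coordinate for every $z$ and every cell of its partition, so it contains all of these features. We weight the coordinates so that the kernel is the probability that a random $z$ puts $x$ and $x'$ in the same cell. This probability turns out to be $u(x,x')$. The squared norm of a classifier grows by at most the largest number of cells in a partition, which is at most $(n/2+1)^2$.

\section{Background}

We need two standard facts, and we include their proofs.

\subsection{Invariant Matrices}

A matrix $M\in\R^{\X_n\times\X_n}$ is \emph{invariant} if $M(\pi x,\pi z)=M(x,z)$ for all $x,z$ and every permutation $\pi$ of $[n]$. Euclidean kernels are invariant.

\begin{fact}[Square Roots]\label{fact:root}
Let $(b_x)_{x\in\X_n}$ be vectors in a Hilbert space $H$ whose Gram matrix $M$ is invariant. Let $A$ be the symmetric positive semidefinite square root of $M$. Then:
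\begin{enumerate}
\item $A$ is invariant, and $\sum_x A(x,z)^2=\|b_z\|^2$ for every $z$.
\item For every $w\in H$ there is $a\in\R^{\X_n}$ with $\|a\|\le\|w\|$ and $\langle w,b_x\rangle=\sum_z A(x,z)a_z$ for all $x$.
\end{enumerate}
\end{fact}

\begin{proof}
The matrix $(x,z)\mapsto A(\pi x,\pi z)$ is also a positive semidefinite square root of $M$, so it equals $A$ by uniqueness. The column norms come from $A^\top A=M$. Since the rows of $A$ have Gram matrix $M$ too, the map $b_x\mapsto A(x,\cdot)$ extends to a linear isometry on the span of the $b_x$. Project $w$ orthogonally onto this span and let $a$ be its image.
\end{proof}

\subsection{Kernel Method: Learning in a Fixed RKHS}

\begin{fact}[Stochastic Gradient Descent; see {\cite[Chapter 14]{SB}}]\label{fact:sgd}
Let $(H,\psi)$ be an RKHS with $\|\psi(x)\|\le1$ whose kernel can be evaluated in time $T\ge1$. Then $H(R)$ is learnable from $m=\lceil 9L^2R^2/\epsilon^2\rceil$ examples in time $O(Tm^2)$.
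\end{fact}

\begin{proof}
If $LR=0$, output $0$. Otherwise put $\eta=R/(L\sqrt m)$ and $v_1=0$. Given the $i$th example $(x_i,y_i)$, take a subgradient $g_i$ of $\ell(\cdot,y_i)$ at $\langle v_i,\psi(x_i)\rangle$. Let $v_{i+1}$ be the projection of $v_i-\eta g_i\psi(x_i)$ onto the ball of radius $R$. For every $v$ in this ball,
\[
\ell(\langle v_i,\psi(x_i)\rangle,y_i)-\ell(\langle v,\psi(x_i)\rangle,y_i)
\le g_i\langle v_i-v,\psi(x_i)\rangle
\le\frac{\|v_i-v\|^2-\|v_{i+1}-v\|^2}{2\eta}+\frac{\eta L^2}{2}.
\]
Let $h\in H(R)$ be the function given by the average of $v_1,\dots,v_m$. Sum the inequalities and take expectations, noting that $v_i$ is independent of $(x_i,y_i)$. By convexity, the nonnegative quantity $\loss_\D(h)-\opt(H(R))$ has mean at most $LR/\sqrt m\le\epsilon/3$, and Markov's inequality gives the guarantee. To implement the method, store $\|v_i\|$ and the coefficients of $v_i$ on the vectors $\psi(x_j)$. Projection is a rescaling, so each step takes time $O(Tm)$.
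\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{restated}[restated]
The function $u$ is the kernel of a Euclidean RKHS $U_n$ with $\J_n(B)\subseteq U_n((n/2+1)B)$, and it can be evaluated in time $O(n)$. The class $\J_n(B)$ is learnable from $m=O(L^2n^2B^2/\epsilon^2)$ examples in time $O(nm^2)$.
\end{restated}

We first construct $U_n$ and compute its kernel. We then prove the inclusion.

\subsection{The embedding and its kernel}

For $x,z\in\X_n$, the \emph{$z$-cell} of $x$ is
\[
[x]_z=\{x'\in\X_n:\ |x'\cap z|=|x\cap z|\ \text{ and }\ |x'\setminus z|=|x\setminus z|\}.
\]
This is the orbit of $x$ under the permutations that map $z$ to itself. Hence \emph{for an invariant matrix $M$, the column $M(\cdot,z)$ is constant on each $z$-cell}. The number of $z$-cells is
\begin{equation}\label{eq:cells}
c_z=(|z|+1)(n-|z|+1)\le(n/2+1)^2.
\end{equation}
Moreover,
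\begin{equation}\label{eq:double}
N_z\,\big|[x]_z\big|=N_x\,\big|[z]_x\big|,
\end{equation}
because both sides count the pairs $(x',z')$ with $|x'|=|x|$, $|z'|=|z|$ and $|x'\cap z'|=|x\cap z|$.

Let $\mu_x$ be the distribution that picks a uniformly random $x$-cell and then a uniformly random point $z$ in it:
\begin{equation}\label{eq:mu}
\mu_x(z)=\frac{1}{c_x\,\big|[z]_x\big|}.
\end{equation}
The matrix $(x,z)\mapsto\mu_x(z)$ is invariant. Let $U_n$ have an orthonormal basis $\{e_{z,C}\}$, where $z$ ranges over $\X_n$ and $C$ ranges over the $z$-cells. We embed the hypercube by
\[
\psi(x)=\sum_{z\in\X_n}\sqrt{\mu_x(z)}\;e_{z,[x]_z}.
\]

\begin{lemma}[The Kernel of $U_n$]\label{lem:kernel}
For all $x,x'\in\X_n$ we have $\langle\psi(x),\psi(x')\rangle=u(x,x')$.
\end{lemma}

\begin{proof}
If $[x]_z=[x']_z$, then $\mu_x(z)=\mu_{x'}(z)$ by invariance. Therefore
\[
\langle\psi(x),\psi(x')\rangle=\Pr_{z\sim\mu_x}\big([x]_z=[x']_z\big).
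\]
This is $0$ if $|x|\ne|x'|$. Otherwise $x\setminus x'$ and $x'\setminus x$ have the same size $r$, and the event says exactly that $z$ contains equally many elements of each.

We can sample $z\sim\mu_x$ as follows. Arrange the elements of $x$ and one extra marker in a uniformly random order, and keep the elements that precede the marker. This gives a uniformly random subset of $x$ of uniformly random size. Independently do the same for $[n]\setminus x$, and let $z$ consist of all kept elements.

The rank of a marker relative to any $r$ fixed elements of its list is uniform. So $|z\cap(x\setminus x')|$ and $|z\cap(x'\setminus x)|$, which come from different lists, are independent and uniform on $\{0,\dots,r\}$. They agree with probability $1/(r+1)$.
\end{proof}

\subsection{Universality}

\begin{lemma}[Representing Euclidean Classifiers in $U_n$]\label{lem:universal}
For every $B\ge0$ we have $\J_n(B)\subseteq U_n((n/2+1)B)$.
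\end{lemma}

\begin{proof}
Let $f(x)=\langle w,\phi(x)\rangle$, where $(H,\phi)$ is Euclidean and $\|w\|\le B$. The vectors $b_x=\phi(x)/\sqrt{N_x}$ have an invariant Gram matrix. Fact~\ref{fact:root} gives an invariant matrix $A$ and a vector $a$ with $\|a\|\le B$ such that
\begin{equation}\label{eq:root}
f(x)=\sqrt{N_x}\sum_z A(x,z)\,a_z
\qquad\text{and}\qquad
N_z\sum_x A(x,z)^2=\|\phi(z)\|^2\le1.
\end{equation}
Define $v\in U_n$ by the coordinates
\[
v_{z,[x]_z}=a_z\,A(x,z)\sqrt{\frac{N_x}{\mu_x(z)}}.
\]
This is well defined, since the factor multiplying $a_z$ is invariant and so is constant on each $z$-cell. By \eqref{eq:root}, $\langle v,\psi(x)\rangle=f(x)$ for all $x$.

It remains to bound the norm. By \eqref{eq:mu} and \eqref{eq:double}, we have $N_x/\mu_x(z)=c_xN_z\,|[x]_z|$. A sum over $x$ visits each $z$-cell $C$ exactly $|C|$ times, so
\[
\|v\|^2=\sum_z\sum_x\frac{v_{z,[x]_z}^2}{\big|[x]_z\big|}
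=\sum_z a_z^2\,N_z\sum_x c_x\,A(x,z)^2
\le(n/2+1)^2B^2,
\]
where the last step uses \eqref{eq:cells} and \eqref{eq:root}.
\end{proof}

\subsection{Putting it all together}

By Lemma~\ref{lem:kernel}, $u$ is the kernel of $(U_n,\psi)$. It is Euclidean because $u(x,x)=1$, $|x|=\|x\|^2$ and $|x\setminus x'|=\|x\|^2-\langle x,x'\rangle$. One pass over the $n$ coordinates evaluates it.

Put $R=(n/2+1)B$. Lemma~\ref{lem:universal} gives $\J_n(B)\subseteq U_n(R)$, and hence $\opt(U_n(R))\le\opt(\J_n(B))$. The algorithm of Fact~\ref{fact:sgd} for $U_n(R)$ therefore learns $\J_n(B)$ from $m=\lceil 9L^2(n/2+1)^2B^2/\epsilon^2\rceil$ examples in time $O(nm^2)$. \qed

\end{document}
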